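# BREGMAN ITERATION FOR TOTAL VARIATION REGULARIZATION WITH CONVEX FITTING TERMS: A REFLECTION CONDITION FOR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the convergence theorems of Osher, Burger, Goldfarb, Xu, and Yin for iterative total variation regularization of planar linear inverse problems from quadratic to convex fitting terms. Besides boundedness, growth, and identifiability conditions, we require only a local reflection inequality. The iterates then converge strictly in $BV$ to the set of solutions of least total variation. This holds for exact data, and for noisy data under the discrepancy principle if the accumulated parameters grow by a bounded factor per step. It covers Poisson deblurring with a bounded kernel and exact data bounded away from zero.

For fitting terms $\int\varphi(Ku-f)$, with $\varphi\ge0$ finite, convex, and vanishing only at $0$, and for a constant parameter, we find the exact conditions. Convergence for exact data holds for all compact operators into $L^\infty$ with $K1\neq0$ if and only if $\varphi(-t/A)\le\varphi(t)$ near $0$ for some $A\ge1$. The discrepancy principle with uniformly bounded noise converges for all such operators if and only if $\varphi(-2t)\le C\varphi(t)$ near $0$. For one strictly convex $C^1$ integrand and an injective operator, the iterates tend to infinity in $L^1$ although the data are exact.

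**Key words.** iterative regularization, total variation, Bregman distances, nonquadratic fitting, Poisson noise, discrepancy principle

**AMS subject classifications.** 47A52, 65J20, 65J22, 68U10

## 1. Introduction

This paper asks which fitting terms can be used in iterative total variation regularization. We want to recover an image from perturbed data $f$ for a linear equation $Ku=g$. Osher, Burger, Goldfarb, Xu, and Yin [17] proposed the iteration

$$u_k\in\operatorname*{arg\,min}_u\ \{\lambda H(u,f)+D^{p_{k-1}}(u,u_{k-1})\},\tag{1.1}$$

where $H$ measures the misfit and $D$ is a Bregman distance of the total variation $J$.

Their convergence theorems concern a quadratic misfit in a Hilbert space. For exact data and a solution $\tilde u$, they show that $H(u_k,f)=O(1/k)$ and $J(u_k)\le5J(\tilde u)$, which gives weak-* convergence along subsequences [17, Theorem 3.3]. A corresponding statement holds for noisy data and the discrepancy principle [17, Theorem 3.6]. Frick and Scherzer [12] and Frick, Lorenz, and Resmerita [11] strengthened these results to strict convergence, again for the quadratic misfit.

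Poisson and multiplicative noise lead to fitting terms that are not functions of a residual norm. The decay of $H(u_k,f)$ carries over to them, but for an ill-posed problem this says little about $u_k$. In [17, section 3.4] two obstacles for general $H$ are left open: the iterates might not exist, and no bound on their total variation is known, even for exact data. Later work, discussed in section 3.4, treats denoising, functions of a residual norm, and discrete models.

We give two answers.

First, we prove existence and strict convergence for convex fitting terms under conditions (A1)–(A3) below (Proposition 3.1 and Theorems 3.6 and 3.7). The essential condition is the *reflection inequality*

$$H(\tilde u-\varepsilon v,f)\le C_1\,[H(\tilde u+v,f)+H(\tilde u,f)],\tag{1.2}$$

which is needed only for $v$ in a small ball of $BV(\Omega)$. We use no source condition, differentiability, or uniform convexity, and we allow convex constraints. That the condition is local matters, since the Kullback–Leibler divergence does not satisfy it globally.

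Second, we show that a condition of this kind is unavoidable. For $H(u,f)=\int\varphi(Ku-f)$ and a constant parameter, Theorem 4.1 identifies the integrands for which the method converges for all compact operators into $L^r$ with $K1\ne0$. Here $1\le r\le\infty$, and $\varphi$ has growth of order at most $r$ if $r<\infty$. The answers for exact and noisy data differ. In particular, Theorem 3.3 of [17] is false for general convex $H$, even if $H$ is differentiable and strictly convex.

## 2. Using reflections in iterative regularization

The subgradient inequality gives $J(u_k)\le J(\tilde u)+\langle p_k,u_k-\tilde u\rangle$, and $-p_k$ is a weighted sum of subgradients of $H$. Convexity of $H$ gives upper bounds for $-\langle p_k,w\rangle$ in terms of $H(\tilde u+w,f)$. To bound $J(u_k)$ we must therefore take $w$ to be a *negative* multiple of $u_k-\tilde u$. In other words, we need to know that the mirror image of an iterate about the true solution also fits the data. This leads to (1.2).

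### 2.1. Iterative regularization: Convex fitting terms

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain, and put $\|v\|_{BV}=\|v\|_{L^1}+|v|_{BV}$. The space $BV(\Omega)$ embeds continuously into $L^2(\Omega)$ and compactly into $L^1(\Omega)$ (cf. [1]). All pairings and subdifferentials of functionals of $u$ are taken in $L^2(\Omega)$.

Let $\mathcal C\subset L^2(\Omega)$ be closed and convex with $0\in\mathcal C$, for instance the whole space or the nonnegative functions. Set

$$J(u)=|u|_{BV}\quad\text{for }u\in\mathcal C\cap BV(\Omega),\qquad J(u)=\infty\quad\text{otherwise}.$$

Thus the constraint is part of the regularization functional, as in [18]. For $p\in\partial J(v)$ let

$$D^p(u,v)=J(u)-J(v)-\langle p,u-v\rangle.$$

Let $K:L^2(\Omega)\to Y$ be a bounded linear operator into a Banach space, with $K1\ne0$. The Poincaré inequality gives

$$\|v\|_{BV}\le C_K\,(|v|_{BV}+\|Kv\|).\tag{2.1}$$

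We assume that $Ku=g$ has a solution with $J(u)<\infty$. By (2.1) and weak lower semicontinuity, the set $\mathcal M$ of solutions with least $J$ is nonempty. We fix $\tilde u\in\mathcal M$.

A sequence $u_n$ *converges strictly to* $\mathcal M$ if

$$\operatorname{dist}_{L^1}(u_n,\mathcal M)\to0\qquad\text{and}\qquad J(u_n)\to J(\tilde u).$$

If $\mathcal M=\{\tilde u\}$, for example if $K$ is injective, this is the usual strict convergence to $\tilde u$, which implies weak-* convergence.

Let $\mathcal F$ be a set of admissible data. For $f\in\mathcal F$ let $H(u,f)=h(Ku,f)$, where $h(\cdot,f):Y\to[0,\infty]$ is convex and lower semicontinuous. As in [17], the data have *noise level* $\delta$ if

$$H(\tilde u,f)\le\delta^2.$$

They are *exact* if this holds with $\delta=0$.

Fix parameters $\lambda_k>0$ with $t_k:=\lambda_1+\dots+\lambda_k\to\infty$, and let $t_0=0$.

**ALGORITHM 1.** Start from $u_0=0$ and $p_0=0$. For $k\ge1$:

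- choose a minimizer $u_k$ of $Q_k(u):=\lambda_kH(u,f)+D^{p_{k-1}}(u,u_{k-1})$;
- choose $p_k\in\partial J(u_k)$ and $q_k\in\partial_uH(u_k,f)$ with

$$p_k+\lambda_kq_k=p_{k-1}.\tag{2.2}$$

We call any resulting sequence a *run*. The two inclusions and (2.2) already imply that $u_k$ minimizes $Q_k$.

### 2.2. Conditions on the fitting term

The constants $\rho\in(0,1]$ and $\varepsilon,C_0,C_1>0$ below are independent of $f\in\mathcal F$.

- **(A1)** *Boundedness and growth.* We have $h(y,f)\le C_0$ for $\|y-g\|\le\rho$. For each $y\ne0$, $h(g+ty,f)\to\infty$ as $t\to\infty$.
- **(A2)** *Identifiability.* If $v_n$ is bounded in $BV(\Omega)$, $f_n\in\mathcal F$, and $H(\tilde u,f_n)+H(\tilde u+v_n,f_n)\to0$, then $\|Kv_n\|\to0$.
- **(A3)** *Local reflection.* Inequality (1.2) holds whenever $\|v\|_{BV}\le\rho$.

These conditions depend on $\tilde u$ only through $g$. For exact data, $\mathcal F$ may be taken to have one element.

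## 3. Analysis of the procedure

### 3.1. Well-definedness of the iterates

**PROPOSITION 3.1.** *Assume (A1) and let $f\in\mathcal F$. Each step of Algorithm 1 can be carried out, whatever choices were made in earlier steps.*

*Proof.* Since $H(\cdot,f)$ is constant along $\ker K$, every $q_j$ annihilates $\ker K$. Hence so does $p_{k-1}$.

The functional $Q_k$ is convex, lower semicontinuous on $L^2(\Omega)$, and finite at $\tilde u$. It has a minimizer if its sublevel sets are bounded in $BV(\Omega)$. Suppose instead that $Q_k(\tilde u+v_n)$ is bounded and $\|v_n\|_{BV}\to\infty$. Along a subsequence, $w_n=v_n/\|v_n\|_{BV}$ converges to some $w$, strongly in $L^1$ and weakly in $L^2$.

Both terms of $Q_k$ are nonnegative, so $H(\tilde u+v_n,f)$ is bounded. By convexity and weak lower semicontinuity, $H(\tilde u+tw,f)$ is bounded uniformly in $t>0$. Thus $Kw=0$ by (A1), and $\langle p_{k-1},w_n\rangle\to0$. The bound on the Bregman term now gives

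$$J(\tilde u+v_n)\le C+\langle p_{k-1},v_n\rangle=o(\|v_n\|_{BV}).$$

Hence $|w_n|_{BV}\to0$, and $w$ is constant. Since $K1\neq0$, we get $w=0$. This contradicts $\|w_n\|_{BV}=1$.

Finally, (A1) makes $H(\cdot,f)$ continuous at $\tilde u$, where $J$ is finite. The sum rule [8, Chapter I, Proposition 5.6] therefore applies to $0\in\partial Q_k(u_k)$ and yields (2.2). □

### 3.2. Convergence analysis

For a run with noise level $\delta$ we abbreviate

$$v_k=u_k-\tilde u,\qquad H_k=H(u_k,f),\qquad e_k=D^{p_k}(\tilde u,u_k)\ge0.$$

Note that $e_0=J(\tilde u)$. The first result is a version of [17, Proposition 3.2] in which the test point $\tilde u+w$ need not lie in the domain of $J$. It does not use (A1)–(A3).

**PROPOSITION 3.2.** *The sequence $(H_k)_{k\ge1}$ is nonincreasing. For $0\le m<k$ and $w\in L^2(\Omega)$,*

$$\langle p_m-p_k,w\rangle+(t_k-t_m)H_k\le(t_k-t_m)H(\tilde u+w,f)+e_m-e_k.\tag{3.1}$$

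*In particular,*

$$(t_k-t_m)(H_k-\delta^2)\le e_m-e_k,\qquad H_k\le\delta^2+\frac{J(\tilde u)}{t_k}.\tag{3.2}$$

*Proof.* Monotonicity follows from $\lambda_kH_k\le Q_k(u_k)\le Q_k(u_{k-1})=\lambda_kH_{k-1}$.

The three-point identity of [7] and (2.2) give

$$e_{j-1}-e_j=D^{p_{j-1}}(u_j,u_{j-1})+\lambda_j\langle q_j,v_j\rangle\ge\lambda_j\langle q_j,v_j\rangle.$$

Since $H(\tilde u+w,f)\ge H_j+\langle q_j,w-v_j\rangle$, we obtain

$$\lambda_j\langle q_j,w\rangle+\lambda_jH_j\le\lambda_jH(\tilde u+w,f)+e_{j-1}-e_j.$$

Summing over $m<j\le k$ and using $H_j\ge H_k$ proves (3.1). For (3.2), take $w=0$ and then $m=0$. □

For $m\le k$ define

$$E_{m,k}=e_m-e_k+3(t_k-t_m)\delta^2,$$

which is nonnegative by (3.2). The next estimate treats the first $m$ steps by (A1) and the remaining steps by reflection.

**PROPOSITION 3.3.** *Assume (A1) and (A3). For $1\le m\le k$,*

$$J(u_k)-J(\tilde u)+e_k=\langle p_k,v_k\rangle\le\beta_m\|Kv_k\|+C_2\,(1+\|v_k\|_{BV})\,E_{m,k},\tag{3.3}$$

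*where $\beta_m=(C_0t_m+J(\tilde u))/\rho$ and $C_2=(C_1+1)/(\varepsilon\rho)$.*

*Proof.* The equality is the definition of $e_k$.

If $Kv_k\ne0$, apply (3.1) to the indices $0<m$ with $w=-\rho v_k/\|Kv_k\|$. By (A1),

$$\langle p_m,v_k\rangle\le\beta_m\|Kv_k\|.$$

This also holds if $Kv_k=0$, because $p_m$ annihilates $\ker K$. The case $m=k$ is thus proved.

Let $m<k$ and $\theta=\rho/(1+\|v_k\|_{BV})$. Convexity gives $H(\tilde u+\theta v_k,f)\le H_k+\delta^2$, and so (A3) gives

$$H(\tilde u-\varepsilon\theta v_k,f)\le C_1(H_k+2\delta^2).$$

Using (3.1) with $w=-\varepsilon\theta v_k$, and then (3.2), we find

$$\varepsilon\theta\langle p_k-p_m,v_k\rangle\le C_1(t_k-t_m)(H_k+2\delta^2)+e_m-e_k\le(C_1+1)E_{m,k}.$$

Divide by $\varepsilon\theta$ and add the estimate for $\langle p_m,v_k\rangle$. □

Because (A3) is only local, the norm we want to bound appears on the right of (3.3). It can be absorbed when $E_{m,k}$ is small. In what follows, a superscript $n$ refers to a run with data $f_n\in\mathcal F$ of noise level $\delta_n$.

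**LEMMA 3.4.** *Assume (A1)–(A3). Let $\delta_n\to0$, and let $k_n\ge1$ satisfy*

$$H^n_{k_n}\to0,\qquad\inf_{m\ge1}\ \limsup_{n\to\infty}E^n_{\min(m,k_n),\,k_n}=0.\tag{3.4}$$

*Then $u^n_{k_n}$ converges strictly to $\mathcal M$, and $e^n_{k_n}\to0$.*

*Proof.* Write $v^n=v^n_{k_n}$, $P_n=\langle p^n_{k_n},v^n\rangle$, and $N_n=1+\|v^n\|_{BV}$. By convexity,

$$H(\tilde u+v^n/N_n,f_n)\le H^n_{k_n}+\delta_n^2\to0.$$

Hence $\|Kv^n\|/N_n\to0$ by (A2). Apply (3.3) with the indices $\min(m,k_n)$ and $k_n$, and divide by $N_n$. Since $\beta_{\min(m,k_n)}\le\beta_m$, condition (3.4) yields $\limsup P_n/N_n\le0$.

The equality in (3.3) gives $|v^n|_{BV}\le2J(\tilde u)+P_n$. By (2.1), for large $n$,

$$N_n\le1+C_K\big(2J(\tilde u)+P_n+\|Kv^n\|\big)\le1+2C_KJ(\tilde u)+\tfrac12N_n.$$

So $N_n$ is bounded. Consequently $\|Kv^n\|\to0$ and

$$\limsup_{n\to\infty}\big(J(u^n_{k_n})+e^n_{k_n}\big)\le J(\tilde u).\tag{3.5}$$

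Every subsequence of $u^n_{k_n}$ has a further subsequence converging in $L^1$ and weakly in $L^2$. Its limit $u$ solves $Ku=g$. Along that subsequence,

$$J(\tilde u)\le J(u)\le\liminf J(u^n_{k_n}).$$

Together with (3.5), this shows that $u\in\mathcal M$, $J(u^n_{k_n})\to J(\tilde u)$, and $e^n_{k_n}\to0$. Since the first subsequence was arbitrary, the lemma follows. □

To verify (3.4), we show that $e_m$ becomes small uniformly over all runs with small noise. The argument needs neither uniqueness of the iterates nor their continuous dependence on the data.

**LEMMA 3.5.** *Assume (A1)–(A3). For every $\eta>0$ there are $m\ge1$ and $\bar\delta>0$ such that $e_m\le\eta$ for every run with data in $\mathcal F$ of noise level at most $\bar\delta$.*

*Proof.* Otherwise there are $\eta>0$ and runs with

$$e^n_n>\eta,\qquad\delta_n\le1/n,\qquad t_n\delta_n^2\le1/n.$$

By (3.2), $e^n_k\le e^n_m+1/n$ for $m\le k\le n$. In particular,

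$$\eta-1/n\le e^n_k\le J(\tilde u)+1/n\qquad(k\le n).$$

Pass to a diagonal subsequence along which $e^n_k\to\bar e_k$ for each $k$. The sequence $\bar e_k$ is nonincreasing and has a limit $\bar e\ge\eta$.

Choose $k_n\le n$ tending to infinity so slowly that $e^n_{k_n}\to\bar e$. Then $H^n_{k_n}\to0$ by (3.2), and $E^n_{m,k_n}\to\bar e_m-\bar e$ for each fixed $m$. Thus (3.4) holds. Lemma 3.4 gives $\bar e=0$, a contradiction. □

**THEOREM 3.6 (exact data).** *Assume (A1)–(A3), and let $f\in\mathcal F$ be exact. For every run, $u_k$ converges strictly to $\mathcal M$, and*

$$D^{p_k}(\tilde u,u_k)\to0,\qquad H(u_k,f)=o(1/t_k).$$

*Proof.* By (3.2) and Lemma 3.5, $e_k$ decreases to zero. Also by (3.2), $\limsup_k t_kH_k\le e_m$ for every $m$, so $t_kH_k\to0$. Since $E_{m,k}\le e_m$, Lemma 3.4 applies to the given run with $k_n=n$. □

For $\delta>0$ and $\tau>1$, the discrepancy principle selects

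$$k_*=\min\{k\ge1:\ H(u_k,f)\le\tau\delta^2\}.\tag{3.6}$$

This index is finite by (3.2). As in [11], we stop at the first iterate that meets the tolerance. We do not assume that $k_*\to\infty$ as $\delta\to0$.

**THEOREM 3.7 (semiconvergence for noisy data).** *Assume (A1)–(A3). Consider runs with data $f_n\in\mathcal F$ and noise levels $0<\delta_n\to0$. Suppose that one of the following holds:*

*(i) $t_{k_n}\to\infty$ and $t_{k_n}\delta_n^2\to0$;*

*(ii) $k_n$ is given by (3.6) with a fixed $\tau>1$, and $\Lambda:=\sup_{k\ge1}t_{k+1}/t_k<\infty$.*

*Then $u^n_{k_n}$ converges strictly to $\mathcal M$, and $e^n_{k_n}\to0$. In case (ii) we also have $t_{k_n}\delta_n^2\to0$.*

*Proof.* In both cases $H^n_{k_n}\to0$, by (3.2) or by (3.6). Fix $\eta>0$ and take $m$ from Lemma 3.5, so that $e^n_m\le\eta$ for large $n$.

In case (ii), if $k_n-1>m$, then $H^n_{k_n-1}>\tau\delta_n^2$. For large $n$, (3.2) then gives

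$$(\tau-1)(t_{k_n-1}-t_m)\delta_n^2\le\eta.$$

If $k_n-1\le m$, then $t_{k_n}\le t_{m+1}$. Hence $\limsup t_{k_n}\delta_n^2\le\Lambda\eta/(\tau-1)$. Since $\eta$ is arbitrary, $t_{k_n}\delta_n^2\to0$.

In both cases, for large $n$,

$$E^n_{\min(m,k_n),\,k_n}\le\eta+3t_{k_n}\delta_n^2=\eta+o(1).$$

So (3.4) holds, and Lemma 3.4 applies. □

The restriction on $t_k$ in (ii) admits constant and geometrically increasing parameters.

### 3.3. Special cases

We verify the hypotheses for three classes of models.

**Fitting terms comparable to a power of a norm.** Let $\mathcal F\subset Y$ be bounded, let $1\le r<\infty$, and suppose that

$$c\|y-f\|^r\le h(y,f)\le C\|y-f\|^r$$

with $c>0$. Conditions (A1) and (A2) are immediate. Condition (A3) holds with $\varepsilon=1$ because

$$\|g-Kv-f\|\le2\|g-f\|+\|g+Kv-f\|.$$

This includes the quadratic case, $L^1$ fitting, and asymmetric quantile losses, with arbitrary bounded $K$ such that $K1\ne0$.

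**Deblurring with Poisson noise.** Let $\Sigma$ have finite measure and let $Y=L^\infty(\Sigma)$. Suppose that $K:L^1(\Omega)\to Y$ is bounded, as it is for an integral operator with bounded kernel, and that $g\ge c_0>0$. Similar assumptions are used for variational regularization in [16]. Put

$$h(y,f)=\int_\Sigma\psi(y,f),\qquad\psi(y,f)=y-f+f\log\frac fy,$$

with the usual lower semicontinuous extension and $\psi=\infty$ for $y<0$. Let $\mathcal F$ consist of all $f\in L^1(\Sigma)$ with $f\ge0$ and $h(g,f)\le1$. The noisy data may vanish or be unbounded.

The inequality $\log s\le s-1$ gives $\psi(y,f)\ge(\sqrt y-\sqrt f)^2$ for $y\ge0$. Hence

$$(\sqrt y-\sqrt g)^2\le2\psi(y,f)+2\psi(g,f).\tag{3.7}$$

For $y>0$, direct computation gives

$$\psi(y,f)\le\psi(y,f)+\psi(g^2/y,f)=2\psi(g,f)+\frac{(y-g)^2}{y}.\tag{3.8}$$

Choose $\rho\le\min(1,c_0/2)$ so small that $\|v\|_{BV}\le\rho$ implies $\|Kv\|_\infty\le c_0/2$.

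Condition (A1) follows from (3.8) and Fatou's lemma. In the situation of (A2), inequality (3.7) shows that $Kv_n\to0$ in measure. The sequence $Kv_n$ is precompact in $L^\infty$, so it tends to zero in norm.

For (A3), let $z=Kv$, so that $|z|\le g/2$. Then $z^2\le5g(\sqrt{g+z}-\sqrt g)^2$, and (3.8) and (3.7) give

$$\psi(g-z,f)\le2\psi(g,f)+\frac{2z^2}{g}\le22\,[\psi(g+z,f)+\psi(g,f)].$$

Thus Theorems 3.6 and 3.7 apply, with or without the constraint $u\ge0$.

**Denoising with Poisson or multiplicative noise.** Let $K$ be the identity on $Y=L^2(\Omega)$, let $\mathcal C=L^2(\Omega)$, and let $g$ and all data take values in $[a,b]$. Consider $H(u,f)=\int\psi(u,f)$. Here $\psi$ is either the Poisson integrand, with $a>0$, or the integrand $u-f+e^{f-u}-1$ for logarithmic data with multiplicative noise (cf. [19]).

On $[a,b]^2$, the derivative $\partial_u^2\psi$ lies between two positive constants. Define $\hat\psi(\cdot,f)$ by continuing $\psi(\cdot,f)$ outside $[a,b]$ with its second-order Taylor polynomials at the endpoints. Then $\hat\psi$ is comparable to $(u-f)^2$, so the first special case applies to it.

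We claim that its iterates $u_k$, $k\ge1$, take values in $[a,b]$. By one-homogeneity of $J$, we have $\langle p_j,u\rangle\le|u|_{BV}$ for all $u$, with equality at $u=u_j$. Let $w=(u_k-b)_+$. The coarea formula gives $|u_k|_{BV}=|w|_{BV}+|u_k-w|_{BV}$, and therefore

$$\langle p_k,w\rangle=|w|_{BV}\ge\langle p_{k-1},w\rangle.$$

Hence $\langle q_k,w\rangle\le0$. But $q_k=\partial_u\hat\psi(u_k,f)>0$ wherever $u_k>b$, so $w=0$. The lower bound follows in the same way with $w=\min(u_k-a,0)$.

The run for $\hat\psi$ is therefore a run for $\psi$, with $q_k=\partial_u\psi(u_k,f)$. The conclusions of Theorems 3.6 and 3.7 hold for it.

### 3.4. Related work

For quadratic fitting, strict convergence is due to [12, 11], and rates under source conditions appear in [6, 12, 11, 10]. The convergence proofs in [12, 11] use the fact that the dual iteration is a proximal point method in a Hilbert space. That structure is absent for general $H$. We claim no new rates in the quadratic case.

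The closest earlier work on nonquadratic fitting is by He, Burger, and Osher [14]. They treat denoising, and obtain solvability and convergence results with a specially chosen sequence of penalty parameters. Denoising with $L^p$ fitting is analyzed in [5]. For functions of a Banach space residual norm, see Frick [9] and Jin and Zhong [15]; the latter require a uniformly convex penalty. Sprung and Hohage [20] study powers of a norm and a fixed number of steps.

Bregman methods for Poisson data were developed in [4] and, for discrete models, in [2]. General fitting terms are surveyed in [3]. We are not aware of an earlier strict convergence theorem for the Poisson deblurring iteration in $BV$, or of an earlier characterization such as Theorem 4.1.

Splitting $p_k$ into an initial part and a tail controlled by $e_m-e_k$ follows a standard pattern in iterative regularization (cf. [13, 15]). There the tail is estimated through norms of residuals. We replace that step by local reflection, and use Lemmas 3.4 and 3.5 to absorb the resulting $BV$ norm.

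## 4. Sharp conditions and counterexamples

In this section $\mathcal C=L^2(\Omega)$, the parameter $\lambda_k=\lambda$ is constant, and $\tau>1$ is fixed. Let $1\le r\le\infty$ and $Y=L^r(0,1)$. Let $\varphi:\mathbb R\to[0,\infty)$ be convex and vanish exactly at $0$. If $r<\infty$, assume also that $\varphi(t)\le C(1+|t|^r)$. We consider

$$H(u,f)=\int_0^1\varphi(Ku-f),\qquad\|f-g\|_{L^r}\le1.$$

Put $I=\mathbb R$ if $r<\infty$, and $I=[-1,1]$ if $r=\infty$. By a *problem* we mean a compact linear operator $K:L^2(\Omega)\to Y$ with $K1\ne0$, together with some $g\in K(BV(\Omega))$.

**THEOREM 4.1 (characterization).**

*(a) Every run with exact data, for every problem, converges strictly to $\mathcal M$ if and only if there is $A\ge1$ with*

$$\varphi(-t/A)\le\varphi(t)\qquad(t\in I).\tag{4.1}$$

*(b) The iterates stopped by (3.6) converge strictly to $\mathcal M$, for every problem and all runs with noise levels $0<\delta_n\to0$, if and only if there is $C\ge1$ with*

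$$\varphi(-2t)\le C\varphi(t)\qquad(t\in I).\tag{4.2}$$

*If the condition in (a) or (b) fails, there is a problem with injective $K$ for which the iterates, or the stopped iterates respectively, of suitable runs are unbounded in $L^1(\Omega)$.*

The two conditions differ. An even convex function equal to $e^{-1/t^2}$ near zero satisfies (4.1) but not (4.2).

*Proof of sufficiency.* The functional $h$ is bounded on bounded sets and tends to infinity along rays, so (A1) holds. In the situation of (A2), both $g-f_n$ and $g+Kv_n-f_n$ tend to zero in measure. Hence so does $Kv_n$, and compactness of $K$ gives convergence in norm.

Choose $\rho$ so that $\|v\|_{BV}\le\rho$ implies $\|Kv\|\le1$. Condition (4.1) then gives (A3) for $\mathcal F=\{g\}$ with $\varepsilon=1/A$. Theorem 3.6 applies.

Now assume (4.2). If $r=\infty$, enlarge $C$ so that it holds on $[-2,2]$. With $z=g-f$ and $y=Kv$, convexity gives

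$$\varphi(z-y)\le\tfrac12\varphi(4z)+\tfrac12\varphi(-2(z+y))\le\tfrac12C^2\varphi(z)+\tfrac12C\varphi(z+y).$$

This yields (A3) with $\varepsilon=1$. Theorem 3.7 applies. □

Neither condition is needed for the variational method that minimizes $J$ subject to $H(u,f)\le\delta^2$. Its minimizers satisfy $J(u)\le J(\tilde u)$, so (A2) suffices for their convergence. The failures constructed below are caused by the iteration.

### 4.1. Building total variation problems from small blocks

Choose $R_0\le1$ so small that $\Omega$ contains pairwise disjoint closed discs with centers $c_{n,i}$ and radii $2R_n$, where $R_n=4^{-n}R_0$, $n\ge1$, and $i=1,2$. Take $\zeta\in C_c^\infty(B(0,2);\mathbb R^2)$ with $|\zeta|\le1$ and $\zeta(x)=x$ for $|x|=1$. Set

$$w_{n,i}=\frac{\chi_{B(c_{n,i},R_n)}}{2\pi R_n},\qquad\omega_{n,i}=\operatorname{div}\Big[\zeta\Big(\frac{\cdot-c_{n,i}}{R_n}\Big)\Big].$$

Then $|w_{n,i}|_{BV}=1$ and $\|w_{n,i}\|_{L^1}=R_n/2$. The functions $\omega_{n,i}$ have disjoint supports and equal $L^2$ norms. By the divergence theorem they are biorthogonal to the $w_{n,i}$. The dual definition of total variation gives

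$$\sum_{n,i}|\langle\omega_{n,i},u\rangle|\le|u|_{BV}.\tag{4.3}$$

Fix $d\in\{1,2\}$ and use only the indices $i\le d$. Suppose we are given measurable sets $\Sigma_n\subset(2^{-n-1},2^{-n})$, and linearly independent simple functions $a_{n,1},\dots,a_{n,d}$ supported in $\Sigma_n$, with

$$\|a_{n,i}\|_{L^r}\le2^{-n}.\tag{4.4}$$

Let $(\nu_j)$ be an orthonormal basis of the orthogonal complement of the $w_{n,i}$ in $L^2(\Omega)$. Let $U_j$ be disjoint nonempty open intervals in $(1/2,1)$. Define

$$Ku=\sum_{n,i}\langle\omega_{n,i},u\rangle a_{n,i}+\sum_j2^{-j}\langle\nu_j,u\rangle\chi_{U_j}.\tag{4.5}$$

The series converge in operator norm, so $K$ is compact. Also $Kw_{n,i}=a_{n,i}$.

The operator is injective. Indeed, if $Ku=0$, the second sum shows that $u$ lies in the closed span of the orthogonal family $(w_{n,i})$. The first sum shows that all coefficients of $u$ in that family vanish.

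For $f\in Y$ vanishing outside $\bigcup_n\Sigma_n$, put

$$h_n(x)=\int_{\Sigma_n}\varphi\Big(\sum_ix_ia_{n,i}-f\Big),\qquad x\in\mathbb R^d.$$

A *block run* is a sequence $(x_k,\pi_k)$ in $\mathbb R^d\times\mathbb R^d$ with

$$x_0=\pi_0=0,\qquad\pi_k\in\partial|\cdot|_1(x_k),\qquad\pi_{k-1}-\pi_k\in\lambda\,\partial h_n(x_k).$$

This is the Bregman iteration for $h_n$ and the $\ell^1$ norm. Since $h_n$ is finite, convex, and coercive, any finite block run can be continued indefinitely. As in Proposition 3.2, $h_n(x_k)$ is nonincreasing.

**LEMMA 4.2.** *For each $n$, let $(x^n_k,\pi^n_k)$ be a block run. Suppose there are integers $T_n\ge2^n$ with $x^n_k=0$ and $|\pi^n_k|_\infty\le k/T_n$ for $k\le T_n$. Then*

$$u_k=\sum_{n,i}x^n_{k,i}w_{n,i},\qquad p_k=\sum_{n,i}\pi^n_{k,i}\omega_{n,i}$$

*is a run of Algorithm 1 for (4.5). Moreover,*

$$H(u_k,f)=\sum_nh_n(x^n_k),\qquad\|u_k\|_{L^1}=\sum_n\frac{R_n}{2}|x^n_k|_1.\tag{4.6}$$

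*Proof.* For fixed $k$, the sum defining $u_k$ is finite. The sum defining $p_k$ converges in $L^2$ because $T_n\ge2^n$. Both identities in (4.6) follow from the disjointness of the supports.

By (4.3), $\langle p_k,u\rangle\le|u|_{BV}$ for all $u$. Also,

$$\langle p_k,u_k\rangle=\sum_n|x_k^n|_1=|u_k|_{BV}.$$

Thus $p_k\in\partial J(u_k)$.

For any $u$ we have $H(u,f)\ge\sum_nh_n\big((\langle\omega_{n,i},u\rangle)_i\big)$. Summing the subgradient inequalities for the $h_n$ gives

$$H(u,f)\ge H(u_k,f)+\lambda^{-1}\langle p_{k-1}-p_k,u-u_k\rangle.$$

Hence $q_k=(p_{k-1}-p_k)/\lambda$ belongs to $\partial_uH(u_k,f)$. □

Replacing $\varphi(t)$ by $\varphi(-t)$ and $(K,f)$ by $(-K,-f)$ leaves $H$ unchanged. We use this to fix signs below.

### 4.2. Failure of reflection

Suppose that (4.1) fails. We show that convergence then fails in both (a) and (b).

*Choice of slopes.* For every $N\ge1$ there is $t\in I$ with $\varphi(-t/(2N))>\varphi(t)$. A value of $t$ that works for $N$ also works for smaller $N$. Hence one sign works for all $N$, and we may assume $t>0$.

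Set $M=t/2$ and $G=M/N$. Choose $\sigma\in\partial\varphi(M)$ and $-S\in\partial\varphi(-G)$. By convexity,

$$0<\sigma M\le\varphi(2M)<\varphi(-G)\le SG.$$

Thus

$$M=NG,\qquad S\ge N\sigma>0.\tag{4.7}$$

If $r=\infty$, then $\varphi(t)<\varphi(-1/(2N))$, so $M+G\to0$ as $N\to\infty$.

*Construction of block $n$.* Fix an integer $L\ge2$ and take $d=2$. We omit the index $n$ where possible. Put $b=2^{-n}$ and $\gamma=4^{-n}/2$. Choose

$$-\sigma_1\in\partial\varphi(-2\gamma),\qquad-\sigma_2\in\partial\varphi(-\gamma),$$

so that $0<\sigma_2\le\sigma_1$. Let $\kappa=\sigma_1/\sigma_2$. Choose numbers as in (4.7) with

$$N\ge L(1+4\kappa)\frac{2n}{bR_n},\qquad\text{and }M+G\le4^{-n}\text{ if }r=\infty.\tag{4.8}$$

For an integer $T\ge2^n$, define $\mu_1,\mu_2>0$ by

$$\mu_2\sigma_2\gamma=\mu_1\sigma(M+G),\qquad\lambda LT(\mu_1SG+2\mu_2\sigma_1\gamma)=b,\tag{4.9}$$

and set

$$X=\lambda T\big(\mu_1S(M+G)+\mu_2\sigma_1\gamma\big).$$

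Both $\mu_1$ and $\mu_2$ are proportional to $1/T$, so $X$ does not depend on $T$. The first equation in (4.9) gives $2\mu_2\sigma_1\gamma\le4\kappa\mu_1\sigma M$. Therefore

$$\frac Xb\ge\frac{SM}{L(SG+4\kappa\sigma M)}\ge\frac{N}{L(1+4\kappa)},\qquad\text{so that}\quad X\ge\frac{2n}{R_n}\ge b.\tag{4.10}$$

Let $\Sigma_n$ consist of two disjoint sets of measures $\mu_1$ and $\mu_2$. Listing the values on these two sets, define

$$a_{n,1}=\frac{(M+G,\ \gamma)}{X},\qquad a_{n,2}=\frac{(G,\ 2\gamma)}{b}.$$

These functions are linearly independent. Take $T=T_n$ so large that $\mu_1+\mu_2\le2^{-n-1}$ and (4.4) holds. For $r=\infty$, (4.4) already follows from (4.8) and (4.10).

Let $K$ be given by (4.5). Put $\tilde u=\sum_n2^{-n}w_{n,2}\in BV(\Omega)$ and $f=g=K\tilde u$. On $\Sigma_n$, the data have the values $(G,2\gamma)$.

*The run.* At $x=0$ the residual in the block is $(-G,-2\gamma)$. At $x=(X,0)$ it is $(M,-\gamma)$. The chosen slopes and (4.9) give

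$$-\Big(\frac1T,\frac1{LT}\Big)\in\lambda\,\partial h_n(0),\qquad-(0,\alpha)\in\lambda\,\partial h_n(X,0),$$

where

$$\alpha=\frac{\lambda(2\mu_2\sigma_2\gamma-\mu_1\sigma G)}{b}\in\Big(0,\frac1{LT}\Big].$$

Consequently the following is a block run:

$$\begin{aligned}x_k&=0,&\pi_k&=\Big(\frac kT,\frac k{LT}\Big)&&\text{for }0\le k\le T,\\ x_k&=(X,0),&\pi_k&=\Big(1,\frac1L+(k-T)\alpha\Big)&&\text{for }T<k\le LT.\end{aligned}$$

Continue each block run in any way. Lemma 4.2 and (4.10) yield a run with exact data such that

$$\|u_k\|_{L^1}\ge n\qquad\text{for }T_n<k\le LT_n.\tag{4.11}$$

This proves necessity in (a).

*The discrepancy principle.* The point $X$ minimizes $s\mapsto h_n(s,0)$, because the subgradient found at $(X,0)$ has first component zero. This function is strictly decreasing for small $s\ge0$, since both residuals then move toward zero. Thus $0<h_n(X,0)<h_n(0)$.

The contributions of the other blocks do not increase, so $0<H_{T_n+1}<H_{T_n}$. Take $f_n=g$ with the noise bound $\delta_n^2=H_{T_n+1}/\tau$. Then $\delta_n\to0$ by (3.2), and (3.6) selects $k_*=T_n+1$. By (4.11), the stopped iterates are unbounded.

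### 4.3. Failure of doubling

Suppose that (4.1) holds and (4.2) fails. We may take $A=2^j$ in (4.1). If $\varphi(2t)\le C\varphi(t)$ held on $I$, we would get

$$\varphi(-2t)\le C^{j+1}\varphi(-t/A)\le C^{j+1}\varphi(t)\qquad(t\in I),$$

which is (4.2). Hence, for every integer $N\ge1$, there is $t\in I$ with $\varphi(2t)>\tau^N\varphi(t)$. As before one sign works for all $N$, and we may assume $t<0$.

Since $(1+1/N)^N\ge2$, one of the numbers $G=|t|(1+1/N)^i$, $0\le i<N$, satisfies

$$\varphi\big(-(1+1/N)G\big)>\tau\varphi(-G).\tag{4.12}$$

If $r=\infty$, then $\varphi(t)<\tau^{-N}\varphi(-2)$, so $G\le3|t|\to0$ as $N\to\infty$.

*Construction of block $n$.* Take $d=1$ and $b=2^{-n}$. Choose $N$ and $G$ satisfying (4.12), with $Nb\ge2n/R_n$, and with $G\le4^{-n}$ if $r=\infty$. Let $-S\in\partial\varphi(-(1+1/N)G)$. Give $\Sigma_n$ the measure $\mu=Nb/(\lambda TSG)$, and set

$$a_{n,1}=\frac{G}{Nb}\chi_{\Sigma_n},\qquad\delta_n^2=\mu\varphi(-G).$$

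Take the integer $T=T_n\ge2^n$ so large that (4.4) holds and

$$\mu\le2^{-n-1},\qquad\delta_n\le2^{-n},\qquad\|G\chi_{\Sigma_n}\|_{L^r}\le2^{-n}.$$

Define $K$ by (4.5). Put $\tilde u=\sum_n2^{-n}w_{n,1}$, $g=K\tilde u$, and $f_n=g+G_n\chi_{\Sigma_n}$. Then $H(\tilde u,f_n)=\delta_n^2$.

*The run with data $f_n$.* In block $n$, we have $-1/T\in\lambda\,\partial h_n(0)$, and the residual vanishes at $x=(N+1)b$. Hence a block run is

$$(x_k,\pi_k)=(0,k/T)\quad\text{for }k\le T,\qquad(x_k,\pi_k)=((N+1)b,1)\quad\text{for }k>T.$$

In a block $j\ne n$, the residual at zero is $-G_j/N_j$. There $\varphi$ has a slope $-S_j'$ with $0<S_j'\le S_j$. So that block has a run starting with $x_k=0$ and $\pi_k=kS_j'/(S_jT_j)$ for $k\le T_j$.

Lemma 4.2 applies. By (4.12), $H(u_k,f_n)>\tau\delta_n^2$ for $k\le T_n$. Therefore $k_*>T_n$, and

$$\|u_{k_*}\|_{L^1}\ge(N+1)bR_n/2\ge n.$$

This completes the proof of Theorem 4.1. □

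### 4.4. An example with no convergent subsequence

For some integrands the failure cannot be repaired by selecting iterates.

**COROLLARY 4.3.** *Let $\varphi(t)=t^2$ for $t\le0$ and $\varphi(t)=t^4$ for $t\ge0$, and let $\lambda>0$. There are a compact injective operator $K:L^2(\Omega)\to L^\infty(0,1)$ and an image $\tilde u\in BV(\Omega)$ such that Algorithm 1 with $f=K\tilde u$ has exactly one run, and this run satisfies $\|u_k\|_{L^1}\to\infty$.*

*Proof.* We use the construction of section 4.2 with $r=\infty$. It needs only (4.7) and (4.8). Here $\kappa=2$. Take

$$L=2^{16},\qquad N=\frac{18L\,16^n}{R_0},\qquad M=\frac1{2N},\qquad G=\frac1{2N^2}.$$

Then $S=N^{-2}$ and $\sigma=N^{-3}/2$, so (4.7) and (4.8) hold. By (4.9),

$$\mu_1+\mu_2\le\frac{b\,(2N^4+16^n)}{\lambda LT}.$$

Since $N^4$ is a constant multiple of $L^n$, we may take $T_n=T_0L^n$ with a sufficiently large integer $T_0$. The ranges in (4.11) then cover all $k>T_1$, so $\|u_k\|_{L^1}\to\infty$.

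Finally, $H(\cdot,f)$ is strictly convex because $K$ is injective, and it is Gâteaux differentiable. Thus $u_k$ and $q_k$ are uniquely determined at every step. □
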